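# SHARP LAST-ITERATE RATES FOR THE SPLIT GENERALIZED MIXED EQUILIBRIUM ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how nearly the $n$-th iterate of Ye's weakly convergent algorithm solves a consistent split generalized mixed equilibrium problem in Hilbert spaces. Let $\tau_n\ge1$ be the sum of the first $n$ relaxation steps. For monotone bifunctions and inverse-strongly monotone mappings, the worst-case residual has exact order $\tau_n^{-1/4}$. If the data also satisfy a three-point inequality with constant $\kappa\ge 1$, the exact order is $\min\{\tau_n^{-1/4},(\kappa/\tau_n)^{1/2}\}$. Convex minimization data satisfy it with $\kappa=1$. The proof uses no objective function. It also shows that cyclic projections onto $m$ closed convex sets have increments $O(m/n)$ whenever their composition has a fixed point.

**Keywords** split generalized mixed equilibrium problem; last iterate; rate of convergence; sectorial bifunction; cyclic projections

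**2000 Mathematics Subject Classification** 47H05; 47H09; 47J25; 90C25

## 1 Introduction and Preliminaries

Let $C$ and $K$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be bounded and linear. Consider bifunctions $f:C\times C\to\mathbb R$ and $g:K\times K\to\mathbb R$, functions $\varphi:C\to\mathbb R$ and $\psi:K\to\mathbb R$, and mappings $B:C\to H_1$ and $S:H_2\to H_2$. The split generalized mixed equilibrium problem (SGMEP) of Ye [1] asks for $p\in C$ with $Ap\in K$ such that

$$f(p,y)+\varphi(y)-\varphi(p)+\langle Bp,y-p\rangle\ge0,\quad\text{for any }y\in C,\tag{1.1}$$

$$g(Ap,z)+\psi(z)-\psi(Ap)+\langle S(Ap),z-Ap\rangle\ge0,\quad\text{for any }z\in K.\tag{1.2}$$

Its solution set is written $\Omega$. When $B,S,\varphi,\psi$ vanish, it is the split equilibrium problem of He [2].

Ye's algorithm starts from $x_1\in C$ and determines $u_n\in C$, $w_n\in K$ and $x_{n+1}$ by

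$$\begin{cases}
f(u_n,y)+\varphi(y)-\varphi(u_n)+\frac1r\langle y-u_n,u_n-x_n\rangle+\langle Bx_n,y-u_n\rangle\ge0,& y\in C,\\
g(w_n,z)+\psi(z)-\psi(w_n)+\frac1r\langle z-w_n,w_n-Au_n\rangle+\langle S(Au_n),z-w_n\rangle\ge0,& z\in K,\\
x_{n+1}=\alpha_nx_n+(1-\alpha_n)P_C\big(u_n+\mu A^*(w_n-Au_n)\big).
\end{cases}\tag{1.3}$$

In [1], $S$ is given only on $K$. We take it on $H_2$ because $Au_n$ need not belong to $K$. Put

$$\tau_n=\sum_{k=1}^n(1-\alpha_k),\qquad \Delta_n=\big(\|x_n-u_n\|^2+\mu\|w_n-Au_n\|^2\big)^{1/2}.\tag{1.4}$$

The residual $\Delta_n$ is computed by the algorithm itself, and $\Delta_n=0$ implies $x_n\in\Omega$. The weak convergence proof in [1] rests on showing that both of its terms tend to zero. A summation argument gives $\min_{k\le n}\Delta_k=O(\tau_n^{-1/2})$, but $\Delta_n$ need not decrease. We ask: *does the current iterate obey the same bound, and which property of the data decides this?*

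The answer is not evident even for convex minimization, because (1.3) places a whole forward-backward step between $A^*$ and $A$. Suppose, for instance, that $g=\psi=0$, $K$ is a subspace and $S$ is linear and self-adjoint. This step is then $P_K(I-rS)$, which is not self-adjoint unless $S$ commutes with $P_K$. So in general it is not a gradient step for any function. We replace the missing objective function by an inequality on triangles.

**Definition 1.1** Let $1\le\kappa<\infty$. A monotone bifunction $f$ is *$\kappa$-sectorial* if, for all $y_1,y_2,y_3$ in its domain and with $y_4=y_1$,

$$(\kappa+1)\sum_{i=1}^3f(y_i,y_{i+1})+(\kappa-1)\sum_{i=1}^3f(y_{i+1},y_i)\le0.\tag{1.5}$$

A monotone mapping $B$ is $\kappa$-sectorial if $(x,y)\mapsto\langle Bx,y-x\rangle$ is. Every monotone bifunction or mapping is called $\infty$-sectorial.

Here are two examples.

**Example 1.1** For $\kappa=1$, (1.5) is 3-cyclic monotonicity. It holds whenever $f(x,y)\le\phi(y)-\phi(x)$ for some function $\phi$. Thus $f=0$ and all gradients of convex functions are 1-sectorial.

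**Example 1.2** A mapping that is $\alpha$-inverse-strongly monotone and $\nu$-strongly monotone is $\kappa$-sectorial with $\kappa=\max\{1,(\alpha\nu)^{-1/2}\}$. This follows from (2.2) and (2.3) below.

**Remark** Condition (1.5) is a symmetrized relative of the angle-boundedness of Brézis and Browder [3], which Baillon and Haddad [4] compared with cyclic monotonicity. The closest earlier rates are the following.

- For averaged mappings, the fixed point residual is $O(n^{-1/2})$; see [5-7]. The upper bound $\Delta_n=O(\tau_n^{-1/4})$ below is a routine consequence of this theory.
- Increments of order $1/n$ are known for proximal and forward-backward iterations, which decrease a convex objective [7,8].
- Products of orthogonal projections onto *subspaces* have increments $o(1/n)$ and distances $o(n^{-1/2})$ to the subspaces. These results come from the theory of linear Ritt operators [9,10].
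- For cyclic projections onto three or more arbitrary closed convex sets, the best general last-iterate bound on the distances that we know of is $O(n^{-1/4})$ [11]. Last-iterate estimates for incremental methods with small step sizes are given in [12].

In this paper we prove a nonlinear counterpart of the Ritt estimate, for a class of mappings that is stable under every operation in (1.3). Under the standing assumptions of Section 2, with $\Omega\ne\emptyset$ and $\kappa$-sectorial data, it gives

$$\Delta_n\le c\,\operatorname{dist}(x_1,\Omega)\min\{\tau_n^{-1/4},(\kappa/\tau_n)^{1/2}\},$$

where $c$ depends only on the ratio of $r$ to the inverse-strong monotonicity constants. We prove a lower bound of the same order for every $\kappa\in[1,\infty]$, every sequence $\{\alpha_n\}\subset[0,1)$ and every $n$ with $\tau_n\ge1$. So the answer to our question is negative under the hypotheses of [1], and positive when $\kappa<\infty$. As a corollary, the exponent $1/2$ known for cyclic projections onto subspaces extends to closed convex sets with a common point.

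## 2 Preliminaries

A mapping $B$ is $\alpha$-inverse-strongly monotone, where $\alpha>0$, if $\langle Bx-By,x-y\rangle\ge\alpha\|Bx-By\|^2$ on its domain. We use the following conditions from [1]:

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $f(\cdot,y)$ is weakly upper semicontinuous;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous;

(B1) for any $x\in H_1$ and $r>0$, there are $y_x\in C$ and a bounded set $D_x\subset C$ such that $f(z,y_x)+\varphi(y_x)-\varphi(z)+\frac1r\langle y_x-z,z-x\rangle<0$ for all $z\in C\setminus D_x$;

(B2) $C$ is bounded.

Our **standing assumptions** are these. The triple $(f,\varphi,C)$ satisfies (A1)-(A4) and one of (B1), (B2), and so does $(g,\psi,K)$. The functions $\varphi,\psi$ are convex and lower semicontinuous. The mappings $B$ and $S$ are $\alpha$- and $\beta$-inverse-strongly monotone, respectively. Finally,

$$0<r<a:=\min\{2\alpha,2\beta\},\qquad \mu>0,\qquad\mu\|A\|^2\le1,\qquad 0\le\alpha_n<1.$$

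We write $\eta=(1-r/a)^{-1}$.

**Lemma 2.1** [13] *Under the standing assumptions, for each $x\in H_1$ there is exactly one $z=T_r^{f,\varphi}x\in C$ such that*

$$r\big(f(z,y)+\varphi(y)-\varphi(z)\big)\ge\langle x-z,y-z\rangle,\quad\text{for any }y\in C.\tag{2.1}$$

*The mapping $T_r^{f,\varphi}$ is firmly nonexpansive.*

Bold letters denote triples of vectors, indexed modulo 3. Mappings act on triples componentwise. Define

$$[\mathbf a]^2=\sum_{i=1}^3\|a_{i+1}-a_i\|^2,\qquad\omega(\mathbf a,\mathbf b)=\sum_{i=1}^3\langle a_i+a_{i+1},b_{i+1}-b_i\rangle .$$

Expanding gives

$$\omega(\mathbf a,\mathbf b)=\sum_{i=1}^3\big(\langle a_i,b_{i+1}\rangle-\langle a_{i+1},b_i\rangle\big)=\langle a_2-a_1,b_3-b_1\rangle-\langle a_3-a_1,b_2-b_1\rangle.$$

Hence $\omega$ is bilinear, it changes sign when the order of both triples is reversed, and

$$\omega(\mathbf a,\mathbf a)=0,\qquad|\omega(\mathbf a,\mathbf b)|\le[\mathbf a][\mathbf b].\tag{2.2}$$

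Applying (1.5) in both orders, we see that a monotone mapping $B$ is $\kappa$-sectorial if and only if

$$|\omega(B\mathbf y,\mathbf y)|\le\kappa\sum_{i=1}^3\langle By_{i+1}-By_i,y_{i+1}-y_i\rangle\quad\text{for all }\mathbf y.\tag{2.3}$$

For a mapping $T$, with $G=I-T$, put

$$\delta_T(x,y)=\|x-y\|^2-\|Tx-Ty\|^2=2\langle Gx-Gy,x-y\rangle-\|Gx-Gy\|^2,\tag{2.4}$$

and let $\delta_T(\mathbf y)=\sum_{i=1}^3\delta_T(y_i,y_{i+1})$.

**Definition 2.1** Let $\rho>0$ and $0\le\sigma\le\infty$. We write $T\in\mathcal N(\rho,\sigma)$ if, on the domain of $T$,

$$\|Gx-Gy\|^2\le\rho\,\delta_T(x,y),\qquad|\omega(G\mathbf y,\mathbf y)|\le\sigma\,\delta_T(\mathbf y).$$

The second condition is omitted when $\sigma=\infty$.

The first condition is the usual averagedness of $T$. In particular, $T$ is nonexpansive.

**Lemma 2.2** *Under the standing assumptions:*

(1) *if $f$ is $\kappa$-sectorial, then $T_r^{f,\varphi}\in\mathcal N(1,\kappa/2)$; in particular, $P_C\in\mathcal N(1,1/2)$;*

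(2) *if $B$ is $\kappa$-sectorial, then $I-rB\in\mathcal N(\eta-1,\eta\kappa/2)$.*

**Proof** (1) The first condition of Definition 2.1 is firm nonexpansiveness. For the second, let $\mathbf z=T_r^{f,\varphi}\mathbf y$ and $\mathbf b=\mathbf y-\mathbf z$. Insert (2.1) into (1.5), written at $\mathbf z$ in both orders. The values of $\varphi$ cancel, leaving

$$|\omega(\mathbf b,\mathbf z)|\le\kappa\sum_i\langle b_{i+1}-b_i,z_{i+1}-z_i\rangle.$$

By (2.2), $\omega(\mathbf b,\mathbf z)=\omega(\mathbf b,\mathbf y)$. By (2.4), the sum on the right is at most $\frac12\delta_{T_r^{f,\varphi}}(\mathbf y)$. The projection is the case $f=\varphi=0$.

(2) Let $D=\langle Bx-By,x-y\rangle$. Then $\|rBx-rBy\|^2\le 2r(r/a)D$, so $\delta_{I-rB}(x,y)\ge2rD/\eta$. Since $(r/a)\eta=\eta-1$, these inequalities and (2.3) give both conditions. The proof is completed.

The averagedness part of the next lemma is well known [14].

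**Lemma 2.3** *Let $T_i\in\mathcal N(\rho_i,\sigma_i)$ for $1\le i\le m$, and suppose that $T=T_m\cdots T_1$ is defined. Put $\rho=\sum_i\rho_i$. Then $T\in\mathcal N(\rho,\ \max_i\sigma_i+\rho/2)$.*

**Proof** Put $\mathbf y^0=\mathbf y$, $\mathbf y^i=T_i\mathbf y^{i-1}$, $\mathbf b^i=\mathbf y^{i-1}-\mathbf y^i$ and $\delta_i=\delta_{T_i}(\mathbf y^{i-1})$. Then

$$(I-T)\mathbf y=\sum_i\mathbf b^i,\qquad\delta_T(\mathbf y)=\sum_i\delta_i,\qquad \Big(\sum_i[\mathbf b^i]\Big)^2\le\Big(\sum_i\sqrt{\rho_i\delta_i}\Big)^2\le\rho\,\delta_T(\mathbf y).$$

The same computation for pairs gives the first condition. Since $\mathbf y=\mathbf y^{i-1}+\sum_{l<i}\mathbf b^l$, we have

$$\omega\big((I-T)\mathbf y,\mathbf y\big)=\sum_i\omega(\mathbf b^i,\mathbf y^{i-1})+\sum_{l<i}\omega(\mathbf b^i,\mathbf b^l).$$

By (2.2), the absolute value of this is at most $\sum_i\sigma_i\delta_i+\frac12(\sum_i[\mathbf b^i])^2$. The second condition follows.

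**Lemma 2.4** *Let $W:H_2\to H_2$ belong to $\mathcal N(\rho,\sigma)$, let $\mu>0$ satisfy $\mu\|A\|^2\le1$, and put $V=I-\mu A^*(I-W)A$. Then $V\in\mathcal N(\rho,\sigma)$ and*

$$\mu\,\delta_W(Ax,Ay)\le\delta_V(x,y).\tag{2.5}$$

**Proof** Let $b=(I-W)Ax-(I-W)Ay$. We have $\|\mu A^*b\|^2\le\mu\|b\|^2$, so (2.4) yields (2.5). Both conditions now follow from (2.5), because $\|b\|^2\le\rho\,\delta_W(Ax,Ay)$ and $\omega((I-V)\mathbf y,\mathbf y)=\mu\,\omega((I-W)A\mathbf y,A\mathbf y)$.

## 3 Main Results

**Theorem 3.1** (Regularity theorem) *Let $C$ be a closed convex subset of a real Hilbert space. Let $T:C\to C$ belong to $\mathcal N(\rho,\sigma)$ with $\rho\ge1$, and let $p\in Fix(T)$. Suppose that $x_1\in C$ and*

$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nTx_n,\qquad 0<\lambda_n\le1,\qquad\tau_n=\lambda_1+\dots+\lambda_n.$$

*Then, for every $n\ge1$,*

$$\|x_n-Tx_n\|\le\|x_1-p\|\min\Big\{\sqrt{\frac{\rho}{\tau_n}},\ \frac{20(\rho+\sigma)}{\tau_n}\Big\}.\tag{3.1}$$

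*If $\tau_n\to\infty$, the left side is $o(\tau_n^{-1/2})$, and it is $o(\tau_n^{-1})$ when $\sigma<\infty$.*

**Proof** Inequality (3.1) involves only $\lambda_1,\dots,\lambda_n$, so we may assume that $\tau_n\to\infty$. Write $\delta=\delta_T$ and $v_n=x_n-Tx_n$. From $v_{n+1}=(1-\lambda_n)v_n+Tx_n-Tx_{n+1}$ we get $\|v_{n+1}\|\le\|v_n\|$. By (2.4),

$$\|x_n-p\|^2-\|x_{n+1}-p\|^2=\lambda_n\delta(x_n,p)+\lambda_n(1-\lambda_n)\|v_n\|^2 .\tag{3.2}$$

Put $\gamma=\|v_1\|$ and $\varepsilon=\|x_1-p\|^2-\lim_n\|x_n-p\|^2$.

We interpolate the orbit. Let $\tau_0=0$, and for $\tau_{n-1}\le t<\tau_n$ set

$$\bar x(t)=x_n,\qquad v(t)=v_n,\qquad h(t)=t-\tau_{n-1},\qquad x(t)=\bar x(t)-h(t)v(t).$$

Then $0\le h<1$, the curve $x$ is Lipschitz with $\dot x=-v$, and $\|v(t)\|$ is nonincreasing. By (3.2),

$$\int_0^\infty\delta(\bar x(t),p)\,dt\le\varepsilon,\qquad E:=\int_0^\infty\|v(t)\|^2dt\le\rho\varepsilon.\tag{3.3}$$

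In particular, $\tau_n\|v_n\|^2\le\rho\varepsilon$, which gives the first bound in (3.1).

From now on let $\Lambda=\rho+\sigma<\infty$. Steps 1-4 prove the key inequality

$$E\le10\Lambda\sqrt\varepsilon\,\gamma.\tag{3.4}$$

*Step 1. Comparison of the orbit with its time shifts.* We claim that, for $s>0$,

$$\int_0^\infty\delta(\bar x(t),\bar x(t+s))\,dt\le(s^2+s)\gamma^2.\tag{3.5}$$

Let a prime denote evaluation at $t+s$. Since $\bar x=x+hv$, (2.4) gives, for almost every $t$,

$$\delta(\bar x,\bar x')=-\frac d{dt}\|x-x'\|^2+(h+h'-1)\|v-v'\|^2+(h-h')\big(\|v\|^2-\|v'\|^2\big).$$

The integral of the first term is at most $\|x(0)-x(s)\|^2\le s^2\gamma^2$. The integral of the third is at most $\int_0^s\|v\|^2dt\le s\gamma^2$.

For the second term, cut $[0,\infty)$ at all the points $\tau_n$ and $\tau_n-s$ that it contains. On each resulting interval, of length $\ell$ say, $v$ and $v'$ are constant while $h$ and $h'$ have slope 1. At the left endpoint one of $h,h'$ is zero and the other is at most $1-\ell$. So the mean of $h+h'$ over the interval is at most 1, and the second term has nonpositive integral there. This proves (3.5).

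*Step 2. A three-point estimate.* Take $t_1\le t_2\le t_3$. Let $\mathbf x,\bar{\mathbf x},\mathbf v$ be the corresponding triples, and write $v^i=v(t_i)$, $h^i=h(t_i)$. We allow $t_3=\infty$, with the convention $(x,\bar x,v,h)(\infty)=(p,p,0,0)$. In all cases $\mathbf v=(I-T)\bar{\mathbf x}$. Since $\sum_i(h^{i+1}-h^i)=0$,

$$\omega(\mathbf v,\bar{\mathbf x}-\mathbf x)=\sum_{i=1}^3(h^{i+1}-h^i)\big(\langle v^i,v^{i+1}\rangle-\|v^3\|^2\big).$$

Use $2\langle v^i,v^{i+1}\rangle=\|v^i\|^2+\|v^{i+1}\|^2-\|v^i-v^{i+1}\|^2$ and the monotonicity of $\|v\|$. The absolute value of the sum is then at most $\frac12[\mathbf v]^2+2(\|v^1\|^2-\|v^3\|^2)$. By Definition 2.1,

$$|\omega(\mathbf v,\mathbf x)|\le\Lambda\,\delta(\bar{\mathbf x})+2\big(\|v(t_1)\|^2-\|v(t_3)\|^2\big).\tag{3.6}$$

*Step 3. Doubling the shift.* Define

$$j_s(t)=\langle v(t)+v(t+s),\,x(t)-x(t+s)\rangle,\qquad J(s)=\int_0^\infty j_s(t)\,dt.$$

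The integral converges absolutely, because $|j_s(t)|\le2s\|v(t)\|^2$. We compare $J(s)/s$ across dyadic scales, as in the Young–Loève estimate for Stieltjes integrals [15].

For the times $t,t+s,t+2s$ we have $\omega(\mathbf v,\mathbf x)=j_{2s}(t)-j_s(t)-j_s(t+s)$. Integrate (3.6), and use (3.5) together with $\int_0^sj_s\,dt\le2s^2\gamma^2$. For $s\ge1$ this gives

$$2J(s)-J(2s)\le\big(2s^2+\Lambda(6s^2+4s)+4s\big)\gamma^2\le16\Lambda s^2\gamma^2.$$

Divide by $2s$ and sum over $s=1,2,4,\dots,L/2$. For every $L\in\{1,2,4,\dots\}$ we obtain

$$J(1)\le\frac{J(L)}L+8\Lambda(L-1)\gamma^2.\tag{3.7}$$

*Step 4. The smallest and the largest scale.* We have $x(t)-x(t+1)=\int_0^1v(t+b)\,db$. For $0\le b\le1$,

$$\langle v(t)+v(t+1),v(t+b)\rangle\ge2\|v(t+1)\|^2-\tfrac12\|v(t)-v(t+b)\|^2-\tfrac12\|v(t+b)-v(t+1)\|^2.$$

By (3.5) and Definition 2.1, each of the two squared differences has integral in $t$ at most $2\rho\gamma^2$. Hence

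$$J(1)\ge2(E-\gamma^2)-2\rho\gamma^2\ge2E-4\Lambda\gamma^2.\tag{3.8}$$

Next take the times $t,t+L,\infty$, and put $e(t)=\langle v(t),x(t)-p\rangle$. Then

$$j_L(t)=e(t)-e(t+L)-\omega(\mathbf v,\mathbf x).$$

By (2.4), $2e=\delta(\bar x,p)+(1-2h)\|v\|^2$, so $|e|\le\Lambda\,\delta(\bar x,p)$. Thus $e(t)-e(t+L)$ has integral $\int_0^Le\,dt\le\Lambda\varepsilon$. From (3.3), (3.5) and (3.6),

$$J(L)\le\Lambda\varepsilon+\Lambda\big(2L^2\gamma^2+2\varepsilon\big)+2E\le5\Lambda\varepsilon+2\Lambda L^2\gamma^2.\tag{3.9}$$

Combining (3.7)-(3.9), we arrive at

$$E\le5\Lambda\Big(L\gamma^2+\frac{\varepsilon}{2L}\Big).$$

If $0<\gamma\le\sqrt\varepsilon$, choose $L$ with $L\le\sqrt\varepsilon/\gamma<2L$; this gives (3.4). If $\gamma>\sqrt\varepsilon$, then (3.4) follows from (3.3). If $\gamma=0$, then $E=0$.

*Step 5. Conclusion.* We may assume that $\varepsilon>0$. Apply (3.4) to the orbit started at $x_n$, for which the analogue of $\varepsilon$ is no larger. With $E(t)=\int_t^\infty\|v\|^2$ and $M=10\Lambda\sqrt\varepsilon$, we obtain $E(t)\le M\|v(t)\|$ for all $t$. Hence $\dot E\le-E^2/M^2$ almost everywhere, and so $E(t)\le M^2/t$. Therefore

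$$\frac t2\|v(t)\|^2\le E(t/2)\le\frac{2M^2}t.$$

Letting $t\uparrow\tau_n$ gives $\|v_n\|\le20\Lambda\sqrt\varepsilon/\tau_n$, and (3.1) follows.

Finally, restart both estimates at $x_k$. Then $\tau_n$ becomes $\tau_n-\tau_{k-1}$, and $\varepsilon$ becomes $\|x_k-p\|^2-\lim_n\|x_n-p\|^2$, which tends to zero as $k\to\infty$. This proves the little-$o$ statements. The proof is completed.

For $\kappa\in[1,\infty]$ and $\tau_n$ as in (1.4), put

$$\phi_n=\min\{\tau_n^{-1/2},\ \kappa/\tau_n\}.$$

**Theorem 3.2** (Rate theorem) *Let the standing assumptions hold, and let $f,g,B,S$ be $\kappa$-sectorial, where $1\le\kappa\le\infty$. Suppose that $\Omega\ne\emptyset$, and put $d=\operatorname{dist}(x_1,\Omega)$. Then the sequences (1.3) satisfy, for every $n\ge1$,*

$$\frac{\|x_{n+1}-x_n\|}{1-\alpha_n}\le120\,\eta\,d\,\phi_n,\qquad\Delta_n^2\le240\,\eta^2d^2\phi_n.\tag{3.10}$$

*If $\tau_n\to\infty$, then $\Delta_n=o(\tau_n^{-1/4})$, and $\Delta_n=o(\tau_n^{-1/2})$ when $\kappa<\infty$.*

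**Proof** Define

$$U=T_r^{f,\varphi}(I-rB),\quad W=T_r^{g,\psi}(I-rS),\quad V=I-\mu A^*(I-W)A,\quad T=P_CVU.$$

Then $u_n=Ux_n$, $w_n=WAu_n$ and $x_{n+1}=\alpha_nx_n+(1-\alpha_n)Tx_n$. By Lemmas 2.2 and 2.3, $U$ and $W$ belong to $\mathcal N(\eta,\eta\kappa)$. By Lemma 2.4, so does $V$. A further use of Lemma 2.3 gives $T\in\mathcal N(\rho,\sigma)$ with

$$\rho=2\eta+1\le3\eta,\qquad\sigma=\eta\kappa+\eta+\tfrac12,\qquad\rho+\sigma\le6\eta\kappa.$$

Let $p\in\Omega$. By (2.1), $Up=p$ and $WAp=Ap$, so $Vp=Tp=p$. Theorem 3.1 yields

$$\|x_n-Tx_n\|\le120\,\eta\|x_1-p\|\phi_n.\tag{3.11}$$

From (2.4), (2.5) and (3.2),

$$\delta_U(x_n,p)+\mu\,\delta_W(Au_n,Ap)\le\delta_T(x_n,p)\le2\|x_1-p\|\,\|x_n-Tx_n\|.\tag{3.12}$$

Since $U,W\in\mathcal N(\eta,\eta\kappa)$, the quantity $\Delta_n^2$ is at most $\eta$ times the left side of (3.12). Taking the infimum over $p\in\Omega$ gives (3.10). The little-$o$ statements follow from (3.12) and Theorem 3.1. This completes the proof.

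Note that (3.11) holds for any fixed point $p$ of $T$, even when $\Omega=\emptyset$.

If $f=g=0$ and $B,S$ are gradients, then the SGMEP is a split minimization problem, and we also obtain a rate for the objective values.

**Corollary 3.1** *In Theorem 3.2, let $f=g=0$, $B=\nabla h_1$ and $S=\nabla h_2$, where $h_i$ is a differentiable convex function on $H_i$. Put $\Phi=\varphi+h_1$ and $\Psi=\psi+h_2$. Then*

$$\Phi(u_n)-\min_C\Phi+\mu\Big(\Psi(w_n)-\min_K\Psi\Big)\le\frac{240\,\eta^2d^2}{r\,\tau_n}.$$

**Proof** By Example 1.1 we may take $\kappa=1$. Any $p\in\Omega$ minimizes $\Phi$ over $C$, and $Ap$ minimizes $\Psi$ over $K$. Since $B$ is $1/\alpha$-Lipschitz on $C$ and $h_1$ is convex,

$$h_1(u_n)-h_1(p)\le\langle Bx_n,u_n-p\rangle+\frac1{2\alpha}\|u_n-x_n\|^2.$$

Add the first inequality of (1.3) with $y=p$, and use $r<2\alpha$. We get

$$r\big(\Phi(u_n)-\Phi(p)\big)\le\langle x_n-u_n,x_n-p\rangle=\tfrac12\big(\delta_U(x_n,p)+\|x_n-u_n\|^2\big)\le\eta\,\delta_U(x_n,p).$$

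In the same way, $r(\Psi(w_n)-\Psi(Ap))\le\eta\,\delta_W(Au_n,Ap)$. Now apply (3.11) and (3.12).

If every factor in Lemma 2.3 is a projection, then Theorem 3.1 applies to the method of cyclic projections.

**Corollary 3.2** *Let $C_1,\dots,C_m$ be nonempty closed convex subsets of a real Hilbert space. Let $T=P_{C_m}\cdots P_{C_1}$ and $x_{n+1}=Tx_n$. If $p\in Fix(T)$, then*

$$\|x_{n+1}-x_n\|\le\frac{40m}{n}\|x_1-p\|.$$

*If $p\in\bigcap_iC_i$, then also*

$$\max_i\operatorname{dist}(x_n,C_i)\le\frac{9m}{\sqrt n}\|x_1-p\|.$$

*In the respective cases, the left sides are $o(n^{-1})$ and $o(n^{-1/2})$.*

**Proof** By Lemmas 2.2 and 2.3, $T\in\mathcal N(m,(m+1)/2)$. Theorem 3.1 with $\lambda_n=1$ gives the first estimate.

Let $p\in\bigcap_iC_i$. The squared lengths of the $m$ projection steps from $x_n$ to $x_{n+1}$ have sum at most $\delta_T(x_n,p)\le2\|x_1-p\|\|x_{n+1}-x_n\|$. These steps visit every $C_i$, so the Cauchy–Schwarz inequality gives

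$$\operatorname{dist}(x_n,C_i)^2\le2m\|x_1-p\|\|x_{n+1}-x_n\|.$$

The remaining assertions follow.

We now show that Theorem 3.2 has the correct order in $n$, $\kappa$ and $\{\alpha_n\}$ simultaneously. The use of a shift operator and sums of Bernoulli variables goes back to the lower bounds for Krasnosel'skiĭ–Mann iterations; see [6].

**Theorem 3.3** (Sharpness theorem) *Fix $\alpha=\beta>0$, $0<r<2\alpha$, $\mu>0$, $\{\alpha_k\}\subset[0,1)$ and $1\le\kappa\le\infty$. Let $n$ satisfy $\tau_n\ge1$. There are $\kappa$-sectorial data satisfying the standing assumptions, with $H_1=C=\ell^2$, $B$ linear and $\Omega=\{0\}$, and there is a unit vector $x_1$, such that*

$$\Delta_n^2\ge\mu\|w_n-Au_n\|^2\ge\frac{r}{6144\,\alpha}\,\phi_n.\tag{3.13}$$

*For $\kappa=\infty$, the data do not depend on $n$. In that case, if $\tau_n\to\infty$, then for every positive sequence $\varepsilon_n\to0$ some initial point satisfies*

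$$\limsup_{n\to\infty}\ \varepsilon_n^{-1}\tau_n^{1/4}\|w_n-Au_n\|=\infty.$$

**Proof** Index $\ell^2$ by $0,1,2,\dots$, and let $(\Sigma x)(j)=x(j+1)$. Put

$$t=1+\tau_{n-1},\quad k=\min\{\sqrt t,\kappa\},\quad m=\frac{rk^2}{16\alpha},\quad\theta=\frac mt,\quad q=\max\Big\{0,1-\frac2{\kappa^2}\Big\}.$$

Then $t\le2\tau_n$, $k\ge1$ and $\theta\le r/(16\alpha)<1/8$. Take $H_2=\mathbb R$ and $K=\{0\}$, let $f,g,\varphi,\psi,S$ vanish, and define

$$B=\frac\theta r(I-q\Sigma),\qquad Ax=\sqrt{\frac\theta{4\mu}}\;x(0).$$

Since $q\Sigma$ is nonexpansive, $B$ is $r/(2\theta)$-inverse-strongly monotone, and $r/(2\theta)\ge\alpha$. If $0<q<1$, then $B$ is also $\theta(1-q)/r$-strongly monotone, so it is $\kappa$-sectorial by Example 1.2. If $q=0$, it is a gradient. If $q=1$, then $\kappa=\infty$. In all cases $B$ is injective, so $\Omega=\{0\}$. Moreover, $\mu\|A\|^2=\theta/4<1$.

For these data, $w_n=0$ and $U=(1-\theta)I+\theta q\Sigma$. The operator $V$ multiplies coordinate 0 by $1-\theta/4$ and leaves the others unchanged. Let $T_i=\alpha_iI+(1-\alpha_i)VU$. Then $u_n(0)=\langle\pi,x_1\rangle$, where $\pi$ is row 0 of the nonnegative matrix $UT_{n-1}\cdots T_1$.

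To estimate $\pi$, let a particle start at 0 and pass through the stages $i=n,n-1,\dots,1$. Stage $n$ is active, and a stage $i<n$ is active with probability $1-\alpha_i$. In an active stage the following happens, all random choices being independent.

1. If $i<n$ and the particle is at 0, it is marked with probability $\theta/4$.
2. It then moves one place to the right with probability $\theta$. If it moves, it is marked with probability $1-q$.

By matrix multiplication, $\pi(j)$ is the probability that the particle finishes at $j$ without having been marked.

The final position $Z$ is a sum of independent Bernoulli variables. It has mean $\theta t=m$ and variance at most $m$. Each of the following events has probability at most $1/4$:

- $|Z-m|\ge2\sqrt m$, by Chebyshev's inequality;
- the particle is marked during a move, since $(1-q)m\le(2/\kappa^2)(\kappa^2/8)$ when $\kappa<\infty$, and $q=1$ otherwise;
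- the particle is marked by rule 1, since the expected number of active stages begun at 0 is at most $1/\theta$.

Thus $\pi$ has mass at least $1/4$ on a set of at most $4\sqrt m+1\le3k$ integers. By the Cauchy–Schwarz inequality, $\|\pi\|^2\ge1/(48k)$. With $x_1=\pi/\|\pi\|$ we obtain

$$\mu|w_n-Au_n|^2=\frac\theta4\|\pi\|^2\ge\frac r{3072\,\alpha}\cdot\frac kt\ge\frac r{6144\,\alpha}\,\phi_n.$$

For $\kappa=\infty$ we have $q=1$ and $\theta=r/(16\alpha)$, whatever $n$ is. By (3.13), the linear functionals $x_1\mapsto\varepsilon_n^{-1}\tau_n^{1/4}Au_n$ then have unbounded norms. The uniform boundedness principle gives the last assertion. This completes the proof.

**Remark** By (3.12), the same examples show that the first estimate in (3.10) also has the correct order. We make no claim that the numerical constants are optimal.

The exponent $1/4$ is already attained within He's split equilibrium problem. For $\kappa=\infty$, the operator $U$ above is firmly nonexpansive and invertible, so $Q=(U^{-1}-I)/r$ is bounded and monotone. The bifunction $f(x,y)=\langle Qx,y-x\rangle$ satisfies (A1)-(A4) and (B1), and with $B=0$ it generates the same orbit.
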